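# Randomized Polynomial Schemes for the Best and M Best Solutions over Sums of Determinants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimization over Boolean models with unary costs and one global factor, given as a sum of r determinants over a finite field or the rationals. Such a factor can express the bases of a linear matroid (e.g., the spanning trees of a graph) together with exact side constraints. We describe *scale-det-opt*, a randomized algorithm that finds a best solution in polynomial time when the costs are written in binary and r is part of the input. An extension finds the m best distinct costs in time polynomial in m, also under a fixed number of side constraints with polynomially bounded integer coefficients. As a consequence, the constrained minimum spanning tree problem has a randomized fully polynomial approximation scheme that never exceeds the budget. So do the budgeted base and independent set problems in linear matroids. The degree of our time bound is an absolute but very large constant.

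## 1 Introduction

One reason to ask for the m best solutions of a problem is that its real constraints may be more than the optimization algorithm can handle. Flerova, Rollon and Dechter [10] give this motivation for their m-best extension of bucket elimination: the good solutions of a relaxed problem are listed and then checked against the remaining constraints. Their algorithm replaces each number in a message by a list of the best distinct values. It is efficient when the induced width is small and an acceptable solution appears early.

Neither condition need hold when the variables must select a spanning tree, as in network design or in learning a tree-structured model [5]. The tree constraint involves all the variables, and a single side constraint may exclude exponentially many of the best trees.

There is a classical algebraic alternative [2, 4]. Each cost is encoded as a power of an indeterminate x, and the generating polynomial of the acceptable trees is written as a sum of polynomially many determinants. Its lowest term gives the optimum. However, the determinants cancel one another over a range of degrees as large as the costs, so the method takes exponential time when the costs are written in binary.

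Our goal is to remove this dependence. We show that the lowest term can be found in randomized time polynomial in the number of determinants and in the *bit length* of the costs (Theorem 1). The m best distinct costs under side constraints with small integer coefficients follow (Theorem 2).

The result also gives a randomized fully polynomial approximation scheme (FPTAS) for the constrained minimum spanning tree problem (Theorem 3). The task there is to find a cheapest tree whose total length is within a budget. The problem has had an approximation scheme since 1996 [20], but the known schemes are either exponential in 1/ε [13] or allowed to exceed the budget [14, 19]. To our knowledge, the existence of an FPTAS was open.

The algorithm never approximates the determinants separately. It stores polynomially many *messages*, which are coordinates of their sum in a random basis, and keeps only n coefficients of each. The costs are introduced one bit at a time. Changing a cost calls for some coordinates that are not stored. The heart of the paper is a proof that these can be recovered by linear algebra with no loss of precision, however much cancellation has occurred.

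Section 2 defines the models and tasks. Section 3 develops the messages and their completion, and Section 4 presents the algorithm. Section 5 treats side constraints, the m-best task and budgets. Section 6 discusses related work and Section 7 concludes.

## 2 Background

We write $[n]=\{1,\dots,n\}$ and $\binom{N}{\le a}=\sum_{i\le a}\binom Ni$. For a vector $w$ and a set $B$, let $w(B)=\sum_{i\in B}w_i$. For a matrix $Y$, let $Y_S$ consist of the columns indexed by $S$, in increasing order. The submatrix with rows $P$ and columns $P'$ is $Y[P,P']$, and $Y[P]=Y[P,P]$. Logarithms are in base 2.

### 2.1 Determinantal Models

**Definition 1 (determinantal model).** *A determinantal model consists of matrices $A_1,\dots,A_r\in K^{\rho\times n}$ over a field $K$, with $0<\rho<n$, and a cost vector $c\in\mathbb Z^n$. Its factor is the function*
$$\psi(B)=\sum_{l=1}^r\det (A_l)_B$$
*on the $\rho$-element subsets of $[n]$. A solution is a set $B$ with $\psi(B)\ne0$, and its cost is $c(B)$.*

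Linear combinations of determinants are covered, since a coefficient can be absorbed into the first row of its matrix. All solutions have the same cardinality, so we may shift the costs and assume $0\le c_i<2^b$.

*Example 1.* For $r=1$ the solutions are the bases of a linear matroid. If $A_1$ is the signed incidence matrix of a connected graph with one row removed, they are the spanning trees.

As in [10], solutions of equal cost are counted once.

**Definition 2 (m-best task).** *The m-best task is to return the $m$ smallest distinct costs of solutions, or all of them if there are fewer, with one solution for each. The optimization task is the case $m=1$.*

### 2.2 Fields and Randomness

We assume that $K$ is a finite field given explicitly. Passing to an extension field does not change the solutions, and an extension with elements of any polynomial bit length can be constructed in randomized polynomial time.

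Rational matrices reduce to this case. We multiply all matrices by a common denominator and reduce modulo a prime larger than every $|\psi(B)|$. By Hadamard's inequality, a prime of polynomial bit length suffices.

We use the Schwartz–Zippel lemma [21]: a nonzero polynomial of degree at most $n$ over $K$ vanishes at a uniformly random point with probability at most $n/|K|$.

## 3 Messages in a Random Basis

### 3.1 Messages and Cost Changes

For a nonnegative integer vector $w$, let $D_w=\operatorname{diag}(x^{w_1},\dots,x^{w_n})$, and let $\nu(w)$ be the minimum of $w(B)$ over all solutions. For an $n\times\rho$ matrix $V$ with columns $v_1,\dots,v_\rho$, define
$$\Psi_w(v_1,\dots,v_\rho)=\sum_{l=1}^r\det(A_lD_wV)=\sum_{|B|=\rho}\psi(B)\,x^{w(B)}\det V[B,[\rho]].\tag{1}$$
The second equality is the Cauchy–Binet formula. The function $\Psi_w$ is multilinear and alternating.

Let $U$ be a uniformly random matrix in $K^{n\times n}$, with columns $u_1,\dots,u_n$.

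**Definition 3 (message).** *The message of a set $S=\{s_1<\dots<s_\rho\}\subseteq[n]$ is the polynomial $g_w(S)=\Psi_w(u_{s_1},\dots,u_{s_\rho})\in K[x]$.*

**Lemma 1.** *Suppose that a solution exists, and fix $w$. Every message is divisible by $x^{\nu(w)}$. With probability at least $1-n/|K|$, the coefficient of $x^{\nu(w)}$ in $g_w([\rho])$ is nonzero.*

*Proof.* Divisibility follows from (1). The coefficient is the sum of $\psi(B)\det U[B,[\rho]]$ over the optimal solutions $B$. Minors with different row sets have no monomial in common, so this is a nonzero polynomial of degree $\rho$ in the entries of $U$. □

**Definition 4 (exchange).** *An exchange for $S$ is a pair $(p,q)$ with $p\in S$ and $q\notin S$. It turns $S$ into $S\setminus\{p\}\cup\{q\}$, and it is lowering if $q<p$.*

Let $T$ be a set of exchanges in which no index occurs twice. We write $g_w(S;T)$ for the value of $\Psi_w$ on the list $(u_s)_{s\in S}$ after $u_p$ is replaced, in place, by $u_q$ for each $(p,q)\in T$. Up to a known sign, this is the message of the set obtained by applying the exchanges in $T$.

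**Lemma 2.** *The message $g_{2w}(S)$ is obtained from $g_w(S)$ by substituting $x^2$ for $x$. If $U$ is invertible and $\mathbf e_i$ is the $i$th unit vector, then*
$$g_{w+\mathbf e_i}(S)=g_w(S)+(x-1)\sum_{p\in S}U_{ip}\Big((U^{-1})_{pi}\,g_w(S)+\sum_{q\notin S}(U^{-1})_{qi}\,g_w(S;\{(p,q)\})\Big).\tag{2}$$

*Proof.* The first claim is immediate from (1). For the second, $D_{w+\mathbf e_i}=D_w(I+(x-1)\mathbf e_i\mathbf e_i^{\mathsf T})$, so each argument $u_p$ of $\Psi_w$ becomes $u_p+(x-1)U_{ip}\mathbf e_i$. Expand by multilinearity and substitute $\mathbf e_i=\sum_q(U^{-1})_{qi}u_q$. Terms with a repeated argument vanish, leaving (2). □

### 3.2 Index Sets of Small Height

Equation (2) refers to the neighbors of $S$, so repeated use would reach every index set. We will store only the sets that are close to $[\rho]$ in the following sense.

**Definition 5 (height).** *For a set $P=\{\alpha_1>\dots>\alpha_j\}$ of positive integers, let*
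$$\pi(P)=\prod_{t=1}^j\Big(1+\frac{\alpha_t}{t}\Big),\qquad \pi(\emptyset)=1.$$
*For a $\rho$-element set $S\subseteq[n]$, let*
$$P^+(S)=\{i-\rho: i\in S,\ i>\rho\},\qquad P^-(S)=\{\rho+1-i: i\notin S,\ i\le\rho\}.$$
*The height of $S$ is $\omega(S)=\max\{\pi(P^+(S)),\pi(P^-(S))\}$.*

**Lemma 3.** *A lowering exchange does not increase the height. Any exchange multiplies it by at most $n+1$. For $\theta\ge1$ there are at most $2\theta^7$ sets of height at most $\theta$, and they can be listed in time polynomial in $n$ and $\theta$.*

The lemma is proved in Appendix A. A set of large height has many lowering exchanges, which we organize as follows.

**Definition 6 (star, cross).** *A star at $S$ is a nonempty set of lowering exchanges that all have the same $p$, or all have the same $q$. A cross at $S$ is a family of stars, no two of which share an index, divided into row stars and column stars. A row selection is a set containing at most one exchange from each row star. Column selections are defined likewise.*

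*Let $a$ be the number of row stars and $N$ the total number of exchanges in the column stars. The cross is deficient if the number of row selections and the number of column selections both exceed $r\binom N{\le a}^2$.*

From now on we fix
$$Q=r(n+1),\qquad \delta_0=2^{64},\qquad \theta=Q^{54\delta_0}.$$

**Lemma 4.** *Every set of height greater than $\theta$ has a deficient cross, which can be computed in polynomial time.*

The lemma is proved in Appendix B. For each such set we fix one deficient cross. It does not depend on $w$ or $U$.

### 3.3 Completing a Message

Given a cross at $S$, let $M$ be the matrix whose rows and columns are indexed by the row and column selections, with entries
$$M(T,T')=g_w(S;T\cup T').$$
Its corner $M(\emptyset,\emptyset)$ is $g_w(S)$. Every other entry is, up to sign, the message of a set obtained from $S$ by one or more lowering exchanges.

**Lemma 5.** *For every $U$, the rank of $M$ over $K(x)$ is at most $r\binom N{\le a}^2$.*

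*Proof.* By (1), $M$ is a sum of $r$ matrices, each formed from maximal minors of one matrix $Y=A_lD_wU$. We bound the rank of each by $\binom N{\le a}^2$. A rank bound is a family of polynomial identities in the entries of $Y$, so we may take these entries to be indeterminates.

Let $Z=Y_S^{-1}Y$, with rows indexed by $S$. Define a matrix $G$, indexed by the exchanges of the cross, by $G_{(p,q),(p',q')}=Z_{pq'}$. The columns of $Z$ in $S$ form the identity. Hence the entry at $(T,T')$ equals $\det Y_S\cdot\det G[T\cup T']$.

The exchanges in $T$ have distinct indices, so $G[T]$ is nonsingular, as one sees by specializing $Y_S$ to the identity. Let $I$ be the set of the $N$ exchanges in the column stars. Taking a Schur complement gives
$$\det G[T\cup T']=\det G[T]\cdot\det\big(G[T']-E_T[T']\big),\qquad E_T=G[I,T]\,G[T]^{-1}G[T,I].$$
The last determinant expands as
$$\sum_{\substack{P,P'\subseteq T'\\|P|=|P'|}}\pm\det E_T[P,P']\cdot\det G[T'\setminus P,\;T'\setminus P'],$$
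with signs that do not depend on $T$. Since $E_T$ has rank at most $|T|\le a$, only terms with $|P|\le a$ survive. Every row therefore lies in the span of a fixed family of vectors, one for each pair $P,P'\subseteq I$ with $|P|=|P'|\le a$. □

For a deficient cross, the rows of $M$ are thus dependent, and so are its columns. We need a stronger fact: the row and the column through the corner can be expressed in terms of the others *without dividing by $x$*. This is where the random basis is used.

**Lemma 6.** *Fix $w$ and a deficient cross at $S$. With probability at least $1-2n/|K|$, row $\emptyset$ of $M$ is a combination of the other rows, and column $\emptyset$ is a combination of the other columns, with coefficients in the power series ring $K[[x]]$.*

*Proof.* We show that the statement about rows fails with probability at most $n/|K|$. The proof for columns is the same, using the column stars.

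Choose an independent uniform $s_f\in K$ for each exchange $f=(p,q)$ in a row star. Obtain $U'$ from $U$ by adding $s_fu_p$ to column $q$, for each such $f$. For fixed $s$ this is a bijection on matrices. Hence $U'$ is uniform, and it suffices to prove the bound for $U'$.

Consider the list of arguments that defines $M(T,T')$, and an exchange $f=(p,q)\in T$. Under $U'$, position $p$ holds $u_q+s_fu_p$, plus multiples of vectors $u_{p'}$ for other exchanges $(p',q)$ of the same star. Those vectors $u_{p'}$ still occur in the list, so they contribute nothing. All positions not affected by $T$ hold the same vectors as under $U$.

Writing $s^T=\prod_{f\in T}s_f$, multilinearity gives
$$M_{U'}(T,T')=\sum_{T_0\subseteq T}s^{T\setminus T_0}\,M_U(T_0,T').$$
We abbreviate this as $M_{U'}=F(s)M_U$. By inclusion–exclusion, $F(s)^{-1}=F(-s)$.

Now fix $U$. By Lemma 5 and deficiency, there is a nonzero row vector $\kappa$ with $\kappa M_U=0$. After scaling, its entries lie in $K[x]$ and $\kappa(0)\ne0$. The vector $\kappa'=\kappa F(-s)$ satisfies $\kappa'M_{U'}=0$, and
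$$\kappa'_\emptyset(0)=\sum_T\kappa_T(0)\,(-s)^T.$$
This is a nonzero polynomial in $s$ of degree at most $n$. With probability at least $1-n/|K|$ it does not vanish. Then $\kappa'_\emptyset$ is a unit of $K[[x]]$, and we can solve for row $\emptyset$. □

**Proposition 1 (completion without loss).** *Suppose that the conclusion of Lemma 6 holds. Let $\mu\le\nu(w)$ and $L\ge1$ be integers, and write*
$$x^{-\mu}M=\begin{pmatrix}\lambda&\beta\\ \gamma&M_0\end{pmatrix},$$
*where $\lambda$ is the corner. Then the system $\xi M_0\equiv\beta \pmod{x^L}$ has a solution, and every solution satisfies $\xi\gamma\equiv\lambda\pmod{x^L}$.*

*Proof.* All entries of $x^{-\mu}M$ are polynomials, by Lemma 1. The relation among the rows provides a solution $\xi$. The relation among the columns provides a vector $\zeta$ over $K[[x]]$ with $\gamma=M_0\zeta$ and $\lambda=\beta\zeta$. For any solution $\xi$,
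$$\xi\gamma=\xi M_0\zeta\equiv\beta\zeta=\lambda\pmod{x^L}.\qquad\square$$

The system is linear over $K$ in the first $L$ coefficients of the entries of $\xi$. Thus Gaussian elimination recovers the corner to the same precision as the other entries.

## 4 A Scaling Algorithm for the Optimization Task

### 4.1 The Algorithm Definition

Let $\mathcal G$ be the family of sets of height at most $\theta$, and $\mathcal G^+$ the family of sets of height at most $(n+1)\theta$.

Algorithm *scale-det-opt* works with the perturbed costs $\hat c_i=2^nc_i+2^{i-1}$, which have at most $b'=b+n$ bits. A solution that is optimal for $\hat c$ is optimal for $c$, and the lowest $n$ bits of its perturbed cost are its indicator vector. It therefore suffices to compute $\nu(\hat c)$.

---

**Algorithm 1** *scale-det-opt*

**Input:** A determinantal model over a sufficiently large finite field $K$.

**Output:** An optimal solution, or the answer that no solution exists.

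1. **Initialize:** Draw $U$, and report failure if it is singular. Set $w\leftarrow0$ and $\mu\leftarrow0$. For each $S\in\mathcal G$, compute $h(S)\leftarrow g_0(S)\in K$ from the determinants in (1). If $h([\rho])=0$, answer that no solution exists.
2. **Scale:** For $t=b'-1$ down to $0$:
   - (a) Set $w\leftarrow2w$ and $\mu\leftarrow2\mu$. Substitute $x^2$ for $x$ in $h(S)$ for all $S\in\mathcal G$.
   - (b) For each $i$ such that bit $t$ of $\hat c_i$ is 1:
     - *Complete.* Process the sets $S\in\mathcal G^+\setminus\mathcal G$ in increasing order of the sum of their elements. Compute $h(S)$ modulo $x^{2n}$ from the cross at $S$, by Proposition 1.
     - *Update.* Apply (2) to $h$, modulo $x^{2n}$, simultaneously for all $S\in\mathcal G$. Set $w\leftarrow w+\mathbf e_i$.
   - (c) Let $\Delta$ be the lowest exponent in $h([\rho])$. Set $\mu\leftarrow\mu+\Delta$. For all $S\in\mathcal G$, divide $h(S)$ by $x^\Delta$ and reduce it modulo $x^n$.
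3. **Return:** The set encoded by the lowest $n$ bits of $\mu$.

---

The algorithm also reports failure if a step cannot be carried out, or if the returned set is not a solution.

### 4.2 Illustrating the Two Difficulties through an Example

Suppose that we want a cheapest spanning tree with an odd number of red edges. Let $A$ represent the spanning trees over a field of odd characteristic, and let $A'$ be $A$ with its red columns negated. The factor is
$$\psi(B)=\tfrac12\det A_B-\tfrac12\det A'_B.$$
If the best odd tree costs $2^{100}$ more than the best tree, the two generating polynomials agree over a range of $2^{100}$ degrees. Keeping a short initial segment of each is useless. Algorithm 1 keeps initial segments of their difference only.

The second difficulty is loss of precision. The matrix on the left below has rank one, but its other entries modulo $x^3$ say nothing about its corner:
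$$\begin{pmatrix}1&x^3\\x^3&x^6\end{pmatrix},\qquad\begin{pmatrix}1&s+x^3\\s+x^3&(s+x^3)^2\end{pmatrix}.$$
Adding $s$ times the first row to the second, and doing the same with the columns, gives the matrix on the right. For $s\neq0$, the corner can now be recovered to full precision. Lemma 6 shows that a random basis already incorporates such operations.

### 4.3 Correctness and Complexity

**Theorem 1 (*scale-det-opt* correctness and complexity).** *Let a determinantal model over a finite field or the rationals be given, with costs in binary, and let $\eta>0$. Its optimization task can be solved with error probability at most $\eta$, in time polynomial in the input size and $\log(1/\eta)$. The degree of the polynomial does not depend on $r$.*

*Proof.* If there is no solution, then $h([\rho])=0$ in step 1. Assume that a solution exists.

The sequence of vectors $w$ prescribed by step 2 depends only on $\hat c$. Call $U$ *good* if the following hold:

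- $U$ is invertible;
- the conclusion of Lemma 1 holds for each vector $w=\lfloor\hat c/2^t\rfloor$, $0\le t\le b'$;
- the conclusion of Lemma 6 holds for every $S\in\mathcal G^+\setminus\mathcal G$ and each of the at most $b'n$ vectors $w$ at which a completion is made.

The probability that $U$ is not good is at most
$$\frac{(b'+2)n+2b'n^2|\mathcal G^+|}{|K|}.$$
We extend the field until this is at most $\eta/2$. The remaining $\eta/2$ is allowed for the construction of the field. Assume from now on that $U$ is good.

We claim that before and after each iteration of step 2,
$$\mu=\nu(w)\qquad\text{and}\qquad h(S)\equiv x^{-\mu}g_w(S)\pmod{x^n}\quad\text{for all }S\in\mathcal G.\tag{3}$$
This holds initially, and step 1 does not stop, by Lemma 1. After step 2(a) we still have $\mu=\nu(w)$. By Lemma 2, the congruence now holds modulo $x^{2n}$.

During step 2(b) the costs only increase, so $\mu\le\nu(w)$. Consider the completion of a set $S\in\mathcal G^+\setminus\mathcal G$. Every entry of its matrix other than the corner belongs to a set obtained from $S$ by lowering exchanges. That set has a smaller sum of elements, and it lies in $\mathcal G^+$ by Lemma 3. Its message is therefore already known modulo $x^{2n}$. By Proposition 1, so is the message of $S$.

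The update of a set in $\mathcal G$ uses that set and its neighbors, which lie in $\mathcal G^+$ by Lemma 3. The coefficients in (2) are polynomials in $x$. Hence the congruence modulo $x^{2n}$ is preserved throughout step 2(b).

In step 2(b) the cost of any solution grows by at most $\rho$, so afterwards $0\le\nu(w)-\mu\le\rho<n$. By Lemma 1, step 2(c) finds $\Delta=\nu(w)-\mu$. Division by $x^\Delta$ leaves precision $2n-\Delta>n$, which restores (3). At the end $w=\hat c$, so the output is optimal.

By Lemma 3, $|\mathcal G^+|\le2((n+1)\theta)^7=(rn)^{O(1)}$. Distinct row selections give distinct members of $\mathcal G^+$, and so do distinct column selections. Each linear system therefore has at most $2n|\mathcal G^+|$ unknowns and equations. At most $b'n|\mathcal G^+|$ systems are solved, over a field whose elements have polynomial bit length. □

## 5 Side Constraints and the m-best Task

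### 5.1 Expressing Side Constraints

**Definition 7 (side constraints).** *A system of $k$ side constraints with range $\Gamma$ consists of labels $\gamma_1,\dots,\gamma_n\in\{0,\dots,\Gamma\}^k$ and a set $H\subseteq\{0,\dots,n\Gamma\}^k$. A solution $B$ satisfies the system if $\gamma(B)\in H$.*

This covers equations, inequalities and congruences. Negative coefficients can be removed by a shift. Put $\Lambda=(n\Gamma+1)^k$. The following interpolation argument is standard (cf. [2, 4]).

**Lemma 7.** *The solutions that satisfy a system of side constraints are exactly the solutions of a determinantal model with $r\Lambda$ matrices over an extension field. This model can be constructed in randomized time polynomial in the input size and $\Lambda$.*

*Proof.* Read label vectors as integers in base $n\Gamma+1$. No carries occur in $\gamma(B)$, so the totals are integers in $[0,\Lambda)$.

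Choose distinct nonzero field elements $y_1,\dots,y_\Lambda$. By solving a Vandermonde system, find $z_1,\dots,z_\Lambda$ such that, for $0\le v<\Lambda$, the sum $\sum_jz_jy_j^v$ is 1 if $v\in H$ and 0 otherwise. Form $A_{l,j}$ from $A_l$ by multiplying each column $i$ by $y_j^{\gamma_i}$, and then the first row by $z_j$. We obtain
$$\sum_{l,j}\det(A_{l,j})_B=\psi(B)\sum_jz_jy_j^{\gamma(B)},$$
which is $\psi(B)$ if $\gamma(B)\in H$ and 0 otherwise. □

### 5.2 The m Best Values

**Theorem 2 (constrained m-best task).** *For a determinantal model over a finite field or the rationals, with costs in binary and a system of side constraints, the m-best task can be solved with error probability at most $\eta$ in time polynomial in the input size, $m$, $\Lambda$ and $\log(1/\eta)$. In particular, the time is polynomial in the input size and $m$ when $k$ and $\eta$ are fixed and $\Gamma$ is polynomially bounded.*

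*Proof.* By Lemma 7, we may absorb the side constraints into the factor. Let $v_1<\dots<v_{m'}$, with $m'\le m$, be the values to be returned. The product of their pairwise differences is less than $(n2^b)^{m^2}$. So one of the first $m^2(b+\lceil\log n\rceil)$ primes divides none of the differences.

For each of these primes $p$ and each residue $z$ modulo $p$, find a cheapest solution with $c(B)\equiv z\pmod p$, if there is one. This is a single side constraint with labels $c_i\bmod p$, so Lemma 7 and Theorem 1 apply. Among all solutions found, return those with the $m$ smallest distinct costs.

For a prime that divides no difference, each $v_j$ is the smallest attainable cost in its residue class, since the only smaller attainable costs are $v_1,\dots,v_{j-1}$. Hence every $v_j$ is found. There are polynomially many calls, and we divide $\eta$ among them. □

### 5.3 Budgets Written in Binary

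Now let the costs be nonnegative, and let each element also have an integer *length* $\ell_i$. Given a budget $L_0$, the *budgeted task* is to minimize, or to maximize, $c(B)$ over the solutions with $\ell(B)\le L_0$. All numbers are in binary. The minimization task is NP-hard already for spanning trees [1].

**Theorem 3 (fully polynomial scheme).** *For determinantal models over a finite field or the rationals, with nonnegative costs, the budgeted task has a randomized algorithm running in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\eta)$. Any set it returns is a solution with $\ell(B)\le L_0$. If such a solution exists, then with probability at least $1-\eta$ the algorithm returns one of cost at most $(1+\varepsilon)$ times the minimum or, respectively, at least $(1-\varepsilon)$ times the maximum.*

*Proof.* Try each value $C\in\{c_1,\dots,c_n\}$. Remove the elements of cost greater than $C$ by setting their columns to zero in every matrix and giving them label 0. Label the remaining elements by
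$$\gamma_i=\lfloor nc_i/(\varepsilon C)\rfloor\le n/\varepsilon,$$
or by 0 if $C=0$.

For every possible total $v$, use Theorem 2 with $m=1$ to find a solution of minimum *length* subject to $\gamma(B)=v$. The lengths are the binary objective in this call and are not rounded. Among the sets found, return the best one that is a solution and meets the budget. Both conditions are checked exactly.

Let $B^*$ be optimal. Consider the call with $C=\max_{i\in B^*}c_i$ and $v=\gamma(B^*)$. It finds a solution $B$ with $\ell(B)\le\ell(B^*)\le L_0$. If $C=0$, both sets have cost 0. Otherwise both costs lie between $v\varepsilon C/n$ and $v\varepsilon C/n+\varepsilon C$. In either case,
$$|c(B)-c(B^*)|\le\varepsilon C\le\varepsilon\,c(B^*).\qquad\square$$

**Corollary 1.** *The constrained minimum spanning tree problem has a randomized FPTAS. So do budgeted minimization and maximization of nonnegative costs over the bases, and over the independent sets, of a matroid given by a matrix over a finite field or the rationals.*

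*Proof.* Spanning trees and bases are covered by Example 1, after dependent rows are removed. For the independent sets of a matrix $A$, use the bases of $(A\mid I)$, where the new columns have cost and length 0. Their restrictions to the columns of $A$ are exactly the independent sets. □

## 6 Related Work

**Earlier m-best schemes.** Lawler's scheme [16] lists solutions with ties, so it may pass through exponentially many before it reaches a second value. The algorithm of [10] lists distinct values, in time exponential in the induced width. Mayr and Plaxton [17] compute the $m$th distinct weight of a spanning tree in polynomial time for fixed $m$. El Maalouly et al. [9] obtain time $n^{O(m)}$ for perfect matchings. Theorem 2 is polynomial in $m$ and allows side constraints, but it does not cover edge-weighted matchings.

**Earlier exact schemes.** Barahona and Pulleyblank [2] give a pseudo-polynomial algorithm for spanning trees of a prescribed weight. Camerini, Galbiati and Maffioli [4] give randomized pseudo-polynomial algorithms for linear matroids. Used with both a cost and a side constraint, these methods are polynomial in the magnitude of both. Theorem 2 removes the dependence on the magnitude of the cost. For a single determinant, extremal degrees can be computed by combinatorial relaxation [18]. That method modifies the matrix, and it does not address cancellation between different determinants.

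**Earlier approximation schemes.** Ravi and Goemans [20] gave a polynomial approximation scheme for constrained spanning trees. Hassin and Levin [13] made its degree independent of $\varepsilon$, with a factor exponential in $1/\varepsilon$. The fully polynomial schemes of Papadimitriou and Yannakakis [19] and of Hong, Chung and Park [14] round both criteria and may exceed the budget.

Doron-Arad, Kulik and Shachnai gave an efficient approximation scheme for budgeted independent sets in general matroids [6] and an FPTAS for laminar matroids [7]. They also proved that no FPTAS exists for matroids given by an independence oracle [8]. Corollary 1 therefore cannot be extended to that model.

**Sources of the techniques.** Bit scaling is a standard device [11]. The use of a generic basis to make early index sets the most informative ones comes from algebraic shifting [15]. Recovering unknown values from a low-rank matrix of known ones is the principle behind learning multiplicity automata [3]. Lemma 5 is a rank bound in the spirit of affine projections of partial derivatives [12]. The rounding in Theorem 3 and the reduction modulo primes in Theorem 2 are also standard. Our contribution is a polynomial family of messages that can be completed with no loss of precision, for any polynomial number of determinants.

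## 7 Conclusions

We showed that linear costs written in binary can be minimized over the support of a sum of determinants in randomized polynomial time. For linear matroids this yields the m best distinct values under a fixed number of side constraints with small coefficients, and a randomized FPTAS under one arbitrary budget.

The result is a complexity statement. We did not optimize constants, and the degree of the proven bound exceeds $2^{70}$. A practical version and a deterministic version are left open.

The proof uses arbitrary changes of basis on the coordinates that carry the costs. Edge-weighted matchings and matroid intersection do not have this symmetry, and we do not obtain the corresponding results for them.

## A Proof of Lemma 3

Let $P=\{\alpha_1>\dots>\alpha_j\}$. Deleting an element, or replacing it by a smaller one, does not increase the $t$th largest element for any $t$. It therefore does not increase $\pi(P)$. After inserting an element of $[n]$, the largest element is at most $n$, and for $t\ge2$ the $t$th largest is at most $\alpha_{t-1}$. So an insertion multiplies $\pi(P)$ by at most $n+1$.

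Consider a lowering exchange $(p,q)$:

- if $\rho<q<p$, it decreases one element of $P^+(S)$;
- if $q<p\le\rho$, it decreases one element of $P^-(S)$;
- if $q\le\rho<p$, it deletes one element from each set.

An arbitrary exchange makes at most one deletion and at most one insertion in each set. This proves the first two claims.

For the count, let $j\ge1$. We use
$$2^j\le\pi(P)\qquad\text{and}\qquad\prod_{t=1}^j\Big(1+\frac{\alpha_t}j\Big)\le\pi(P)\le e^j\prod_{t=1}^j\Big(1+\frac{\alpha_t}j\Big).\tag{4}$$
Since $\alpha_t\ge j+1-t$, we have $\pi(P)\ge\prod_t(j+1)/t$. Pairing $t$ with $j+1-t$ shows that this product is at least $2^j$. The other two inequalities follow from
$$1+\frac{\alpha}{j}\le1+\frac{\alpha}{t}\le\frac jt\Big(1+\frac{\alpha}{j}\Big)\qquad\text{and}\qquad \frac{j^j}{j!}\le e^j.$$

By (4), the number of $j$-element sets $P$ with $\pi(P)\le\theta$ is at most
$$\theta^2\sum_{|P|=j}\ \prod_{\alpha\in P}\Big(1+\frac\alpha j\Big)^{-2}\le\frac{\theta^2}{j!}\Big(\sum_{\alpha\ge1}\Big(1+\frac\alpha j\Big)^{-2}\Big)^j\le\frac{\theta^2j^j}{j!}\le\theta^2e^j.$$
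A set $S$ is determined by $P^+(S)$ and $P^-(S)$. These have a common cardinality $j$, and $j\le\log\theta$ when $\omega(S)\le\theta$. The number of such sets $S$ is therefore at most
$$\sum_{0\le j\le\log\theta}\theta^4e^{2j}\le2\theta^7.$$

Finally, every $S\ne[\rho]$ has a lowering exchange. The family is thus connected to $[\rho]$ by exchanges within the family, and graph search lists it. □

## B Proof of Lemma 4

Replace $S$ by $\{n+1-i:i\notin S\}$, and each exchange $(p,q)$ by $(n+1-q,\,n+1-p)$. This interchanges $P^+$ and $P^-$, preserves lowering exchanges, and interchanges the two kinds of stars. We may therefore assume $\pi(P^+(S))>\theta$. Write $P^+(S)=\{\alpha_1>\dots>\alpha_j\}$.

**Constructing disjoint stars.** Since $\pi(P^+(S))\le(n+1)^j$, we have $j\ge\delta_0$. Put $k=\lfloor j/\delta_0\rfloor$, so that $k\ge j/(2\delta_0)$.

The $t$th largest element of $S$ is $p_t=\rho+\alpha_t$. The number of non-elements of $S$ below it is $\lambda_t=\alpha_t+t-1$. These numbers are non-increasing in $t$, and $\lambda_t\ge\max\{j,\alpha_t\}$.

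List the non-elements of $S$ as $q_1<q_2<\cdots$. For $t\le k$, let $d_t=\lfloor\lambda_t/k\rfloor$. Let star $t$ consist of the exchanges $(p_t,q_i)$ with $i\equiv t\pmod k$ and $i\le kd_t$. These exchanges are lowering, star $t$ has $d_t$ of them, and different stars share no index. Moreover,
$$n\ge d_1\ge\dots\ge d_k\ge\delta_0\qquad\text{and}\qquad d_t\ge\frac{\delta_0\lambda_t}{2j}\ge e\Big(1+\frac{\alpha_t}j\Big).$$

The $j$ numbers $e(1+\alpha_t/j)$ are non-increasing, and by (4) their product exceeds $\theta$. Hence
$$d_1\cdots d_k>\theta^{k/j}\ge Q^{27}.$$

**Choosing the row stars.** Let $a$ be the least index with $\Pi=d_1\cdots d_a\ge Q^2$. Then $\Pi<Q^3$. Take the first $a$ stars as the row stars. The number of row selections is $\prod_{t\le a}(1+d_t)>\Pi$. Put $\delta=\Pi^{1/a}$, so that $\delta\ge d_a\ge\delta_0$.

**Choosing the column stars.** The remaining numbers $d_t$ have product greater than $Q^{24}>\Pi^8$. Let $a'$ be the least index with $d_{a+1}\cdots d_{a'}\ge\Pi^8$. Since every $d_t\ge2^{64}$,
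$$a'-a<1+\frac{8a\log\delta}{64}\le a\log\delta.$$
For $a<t\le a'$, keep $\lfloor d_t^{1/8}\rfloor$ exchanges of star $t$. Take the resulting stars as the column stars. The number of column selections is
$$\prod_{a<t\le a'}\big(1+\lfloor d_t^{1/8}\rfloor\big)>\Pi.$$

**Checking deficiency.** For $t>a$ we have $d_t\le\delta$. So the column stars contain $N\le ay$ exchanges, where $y=\delta^{1/8}\log\delta\ge1$. Therefore
$$\binom N{\le a}\le y^a\Big(1+\frac1y\Big)^N\le(ey)^a\le\delta^{a/4}=\Pi^{1/4},$$
where we used $e\log\delta\le\delta^{1/8}$ for $\delta\ge2^{64}$. Since $r\le Q\le\Pi^{1/2}$, we get $r\binom N{\le a}^2\le\Pi$. Both numbers of selections exceed $\Pi$, so the cross is deficient. Every step of the construction takes polynomial time. □
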